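\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\sgn}{\mathsf{sgn}}
\DeclareMathOperator{\Dg}{\mathsf{diag}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{How Fast Can Opinions Vanish in the Appraisal--Opinion Interplay Model? Projection Constants and Equiangular Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interplay model of Liu, Cui, Mei, D\"orfler and Buss, $n$ agents appraise each other by the similarity of their opinions on $m$ issues, and then average their opinions over the resulting signed network. A group that stays unbalanced may lose its opinions altogether. We ask how fast this can happen. For $m\ge2$ and any group whose opinion vectors are non-zero, we prove that one round divides their lengths by a factor whose mean over the agents is at most $\delta_m=(2+(m-1)\sqrt{m+2})/(m+1)$, whatever the group size. Hence opinions never vanish faster than $\delta_m^{-t}$. Over all group sizes, this rate is optimal if and only if $\R^m$ has an equiangular tight frame of $m(m+1)/2$ vectors. The fastest decay factor is thus $4/3$ for two issues, the golden ratio for three, $5/2$ for seven and $14/3$ for twenty-three. For general $m$ it is asymptotic to $\sqrt m$ and lies between $\lambda(m)$ and $(\lambda(m)+\sqrt m)/2$, where $\lambda(m)$ is the maximal projection constant of real $m$-dimensional normed spaces. Among trajectories whose influence matrix converges, the supremum of the decay factors equals $\lambda(m)$. The main tool extends the K\"onig--Tomczak-Jaegermann inequality from tight frames to arbitrary systems of non-zero vectors.
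\end{abstract}

\begin{IEEEkeywords}
opinion dynamics, appraisal dynamics, signed networks, convergence rate, projection constants
\end{IEEEkeywords}

\section{INTRODUCTION}

\paragraph{Motivation and problem description}
When a person's friends are enemies of each other, their influences partly cancel and that person's convictions weaken. On a fixed signed network this cancellation can be arbitrarily fast. If $H$ is a symmetric Hadamard matrix of order $n$ with unit diagonal, then the influence matrix $H/n$ divides the Euclidean norm of every opinion profile by $\sqrt n$, even on a single issue.

Under homophily the network cannot be chosen so freely. In the model of Liu, Cui, Mei, D\"orfler and Buss~\cite{source}, it is rebuilt in every round from the opinions on $m$ issues, so all conflict in the group must be expressed through these issues. With one issue, opinions never vanish. With two, they can: three unit opinion vectors at mutual angles of $120^\circ$ are multiplied by $3/4$ in each round. Could a larger group, with a network that keeps changing, lose its opinions faster? More generally, what is the fastest decay that $m$ issues allow?

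\paragraph{Literature review}
Decay to zero on unbalanced networks goes back to Altafini~\cite{altafini}. For externally given time-varying networks, \cite{liu17} gives conditions under which the decay is at least exponentially fast. We need an estimate in the opposite direction, for a network that depends on the state. The analysis in~\cite{source}, which builds on the appraisal dynamics of~\cite{mei}, concerns trajectories with non-vanishing appraisals. De Pasquale and Valcher~\cite{dpv} study a variant that keeps only the signs of the appraisals, and exhibit vanishing trajectories in it. Vanishing opinions are also the alternative to balance in the co-evolution model of Wang, Luo and Gao~\cite{wlg}. We know of no earlier study of the fastest possible decay in the model of~\cite{source}.

Our answer involves the maximal projection constant $\lambda(m)$ of Banach space theory. Gr\"unbaum's conjecture $\lambda(2)=4/3$ was proved by Chalmers and Lewicki~\cite{cl10}. K\"onig, Lewis and Lin~\cite{kll} related projection constants to equiangular lines. The bound $\lambda(m)\le\delta_m$ was stated by K\"onig and Tomczak-Jaegermann~\cite{ktj} and proved by Der\k{e}gowska and Lewandowska~\cite{dl}, using ideas of Bukh and Cox~\cite{bc} and Basso~\cite{basso19}. See~\cite{kobos} for its equality cases and~\cite{stw} for a small improvement in certain dimensions. In the language of the model, these results treat opinion matrices with orthonormal columns. The dynamics does not preserve that class, even up to scaling, so they give no bound along a general trajectory.

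\paragraph{Contributions}
First, we bound the mean loss of opinion strength in one round by $\delta_m$, for every opinion matrix without zero rows (Theorem~\ref{thm:step}). The case of orthonormal columns is the inequality of~\cite{ktj,dl}. Second, we construct exactly self-similar trajectories whose decay factors approach $\lambda(m)$, and show that no trajectory with a convergent influence matrix has a factor above $\lambda(m)$. Third, we determine the worst case over all trajectories and group sizes exactly for $m=2,3,7,23$, and asymptotically for large $m$ (Theorem~\ref{thm:main}). For the other values of $m$, we show that its gap to $\sqrt m$ is within a factor of two of $\sqrt m-\lambda(m)$. We do not prove that it equals $\lambda(m)$ for those $m$.

\paragraph{Organization}
Section~II recalls the model and defines the rates. Section~III contains the results and their proofs. Section~IV gives examples, and Section~V concludes.

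\section{Notations, Definitions, and Model Set-Up}

\emph{Notations:} Throughout, $m\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The operations $|\cdot|$ and $\sgn$ act entry-wise, $|Y|_{\max}$ is the largest entry of $|Y|$, and $\rho(\cdot)$ is the spectral radius. The set of real $n\times m$ matrices without zero rows is $\mathcal S_{n,m}$. The symbol $\E$ denotes the average over all agent indices that occur in the expression after it. For $n\ge m$ put
\[
\delta_{m,n}=\frac{m+\sqrt{m(n-1)(n-m)}}{n},\qquad
\delta_m=\delta_{m,m(m+1)/2}=\frac{2+(m-1)\sqrt{m+2}}{m+1}.
\]
Both are at most $\sqrt m$, by the Cauchy--Schwarz inequality.

\begin{definition}[Equiangular tight frame]
An $\mathrm{ETF}(m,n)$ is a system of unit vectors $u_1,\dots,u_n\in\R^m$ with $\sum_iu_iu_i^\top=\frac nmI$ such that $|\ip{u_i}{u_j}|$ is the same for all $i\ne j$. The common value is then $\sqrt{(n-m)/(m(n-1))}$.
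\end{definition}

An $\mathrm{ETF}(m,m(m+1)/2)$ exists for $m=2,3,7,23$; see~\cite{dl}.

\begin{definition}[Maximal projection constant]
$\lambda(m)$ is the infimum of the numbers $C$ such that every $m$-dimensional subspace of every real Banach space is the range of a projection of norm at most $C$.
\end{definition}

We use this constant through the following formula, from \cite[Thm.~2.2]{cl09} and \cite[Thm.~1]{fs}:
\begin{equation}\label{eq:lambda}
\lambda(m)=\sup\big\{\tau^\top|VV^\top|\tau:\ r\ge m,\ V\in\R^{r\times m},\ V^\top V=I,\ \tau\in\R_{\ge0}^r,\ \|\tau\|=1\big\}.
\end{equation}
It shows that $\lambda(m)$ is non-decreasing in $m$, and hence at least $4/3$.

\subsection{Model Description}

\begin{definition}[The interplay model \cite{source}]
The opinion matrix $Y(t)$, appraisal matrix $X(t)$ and influence matrix $W(t)$ evolve from $Y(0)=Y_0\in\mathcal S_{n,m}$ by
\begin{align*}
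X(t+1)&=\Dg(|Y(t)|\mathbf 1_m)^{-1}Y(t)Y(t)^\top,\\
W(t+1)&=\Dg(|X(t+1)|\mathbf 1_n)^{-1}X(t+1),\qquad Y(t+1)=W(t+1)Y(t).
\end{align*}
\end{definition}

Let $y_i\in\R^m$ be the $i$th row of $Y$, written as a column. We call $\|y_i\|$ the \emph{strength} of agent $i$'s opinions. Put $G=YY^\top$, $d_i=\sum_j|G_{ij}|$ and $D=\Dg(d)$. With a superscript $+$ for the next round, the model reads
\begin{equation}\label{eq:model}
W^+=D^{-1}G,\qquad y_i^+=\frac{Y^\top Y\,y_i}{d_i}.
\end{equation}
Since $\ip{y_i}{y_i^+}=\sum_jG_{ij}^2/d_i>0$, trajectories stay in $\mathcal S_{n,m}$. By \cite[Lemma~2]{source}, $|Y(t)|_{\max}$ is non-increasing and $|X(t+1)|_{\max}\le|Y(t)|_{\max}$. Conversely, $X_{ii}^+=\|y_i\|^2/\|y_i\|_1\ge\|y_i\|/\sqrt m$. The appraisal and opinion matrices therefore decay at the same rate.

\begin{definition}[Decay factor]
The decay factor of a trajectory and its worst-case values are
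\[
\theta(Y_0)=\limsup_{t\to\infty}\|Y(t)\|^{-1/t},\qquad
\Lambda(m,n)=\sup_{Y_0\in\mathcal S_{n,m}}\theta(Y_0),\qquad
\Lambda(m)=\sup_n\Lambda(m,n).
\]
\end{definition}

\section{Theoretical Analysis}

\subsection{Loss of Strength in One Round}

The max norm is not suited to our problem, because one round can reduce it by a factor of order $\sqrt n$ (Section~\ref{sec:ex}). We work instead with the mean loss
\[
R(Y)=\frac1n\sum_{i=1}^n\frac{\|y_i\|}{\|y_i^+\|}.
\]

\begin{lemma}[Reduction to a frame]\label{lem:frame}
Let $Y\in\mathcal S_{n,m}$. Let $f_i\in\R^n$ be the $i$th column of $G$ scaled to unit length, and put $J_i=f_i(i)\|f_i\|_1$. Then:
\begin{enumerate}
\item[i)] $\|y_i\|/\|y_i^+\|\le J_i$;
\item[ii)] if $n\ge m$, there are $V\in\R^{n\times m}$ with $V^\top V=I$ and rows $v_j$, and unit vectors $x_i\in\R^m$, such that $f_i(j)=\ip{x_i}{v_j}$ for all $i,j$. In particular $\ip{x_i}{v_i}>0$.
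\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\frac{\|y_i\|}{\|y_i^+\|}\le\frac{\|y_i\|^2}{\ip{y_i}{y_i^+}}=\frac{G_{ii}\,d_i}{\sum_jG_{ij}^2}=J_i.
\]
For ii), choose $V$ with orthonormal columns whose span contains the range of $G$, and put $x_i=V^\top f_i$.
\end{proof}

If $Y$ has orthonormal columns, then $x_i=v_i/\|v_i\|$, which is the setting of~\cite{bc,dl}. In general $x_i$ is tilted away from $v_i$. Tilting lowers $f_i(i)$ but may raise $\|f_i\|_1$. The next lemma will show that this cannot push $\E J_i$ above $\delta_m$. Set
\[
\varphi=\frac1{\sqrt{m+2}},\quad N=\frac{m(m+1)}2,\quad k(c)=\frac{c^2-\varphi^2}{1-\varphi^2},
\]
\[
b=\frac{3-\varphi}2,\quad L=\frac{m+\varphi^2}{2(1-\varphi)},\quad
A=\frac{\varphi^2}{11}\Big(\frac{1+\varphi}{1-\varphi}\Big)^2.
\]

\begin{lemma}[Two scalar inequalities]\label{lem:scalar}
There are functions $g,P:[0,\infty)\to[0,\infty)$, equal near $\xi=1$ to
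\begin{equation}\label{eq:gP}
g(\xi)=|\xi-\varphi|,\qquad P(\xi)=A(\xi-1)^2,
\end{equation}
such that for all $\xi\ge0$ and $c,\gamma\in[0,1]$,
\begin{align*}
\Delta_1(c,\xi)&:=(c\xi-\varphi)^2+P(\xi)-k(c)^2g(\xi)^2\ \ge0,\\
\Delta_2(\gamma,\xi)&:=\sqrt{\gamma\xi}\,|k(\gamma)|\,g(\xi)-(1-\varphi)-L(\gamma\xi-1)+\frac{L-b}2(\xi^2-1)-\frac{NP(\xi)}{2(1-\varphi)}\ \ge0.
\end{align*}
Moreover, $\Delta_2$ is bounded away from zero outside each neighborhood of $(1,1)$.
\end{lemma}

\begin{proof}
We use \eqref{eq:gP} everywhere, with one exception. If $m=2$ and $\xi>\xi_0:=1+\sqrt3/2$, we put
\begin{equation}\label{eq:gP2}
g(\xi)=\sqrt\xi,\qquad P(\xi)=\frac\xi9-\frac1{9\xi+4}>0.
\end{equation}
Note that $\sqrt{\xi_0}=\xi_0-\frac12$. Write $\eta=\xi-1$ and $e=1-\gamma$.

\emph{Step 1: $\Delta_1\ge0$.} Let $\epsilon=(1-c)/(1+\varphi)\in[0,1]$. Direct expansion gives
\[
k(c)(\xi-\varphi)=(1-\epsilon)\big[(c\xi-\varphi)-\sqrt{11}\,\epsilon\cdot\sqrt A\,\eta\big].
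\]
By the Cauchy--Schwarz inequality,
\[
k(c)^2(\xi-\varphi)^2\le(1-\epsilon)^2(1+11\epsilon^2)\big[(c\xi-\varphi)^2+A\eta^2\big].
\]
The function $(1-\epsilon)^2(1+11\epsilon^2)$ equals $1$ at $0$ and $0$ at $1$. Its only interior local maximum is at $(11+\sqrt{33})/44$, where it is below $0.996$. This settles the choice \eqref{eq:gP}.

Now consider \eqref{eq:gP2}, where $k(c)=(4c^2-1)/3$. If $c\ge\frac12$, then
$c\xi-\frac12\ge(2c-1)(\xi-\frac12)\ge k(c)\sqrt\xi\ge0$.
If $c\le\frac12$, then $k(c)^2\le(1-4c^2)/9$, and so
\[
\Delta_1\ge\Big(c\xi-\frac12\Big)^2+\frac49c^2\xi-\frac1{9\xi+4}.
\]
The minimum of the right side over $c\in\R$ is zero.

\emph{Step 2: rewriting $\Delta_2$.} We have $\Delta_2=F|\psi|+L\xi e-H$, where
\[
F=\sqrt\xi\,g(\xi),\qquad \psi=\sqrt\gamma\,k(\gamma),\qquad
H=1-\varphi+b\eta-\frac{L-b}2\eta^2+\frac{NP(\xi)}{2(1-\varphi)}.
\]
The function $\psi$ is convex in $\gamma$, so its tangent at $1$ gives
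\begin{equation}\label{eq:tangent}
|\psi|\ge1-\Big(\frac12+\frac2{1-\varphi^2}\Big)e.
\end{equation}
We also use the identity
\begin{equation}\label{eq:F}
\sqrt\xi\,(\xi-\varphi)=1-\varphi+b\eta+(\sqrt\xi-1)^2\Big(\sqrt\xi+\frac{1+\varphi}2\Big).
\end{equation}

\emph{Step 3: $\Delta_2$ for $m\ge3$.} Here
\[
H=1-\varphi+b\eta-q\eta^2=b\xi-\frac{1+\varphi}2-q\eta^2,\qquad q=\frac{m-3+4\varphi-2NA}{4(1-\varphi)}.
\]
We claim that $q>0$ and $L\xi/3-H\ge1/18$.

For $m\ge7$ we have $\varphi\le\frac13$. Hence $2NA\le4m/11<m-3$, so $q>0$. Also $L\ge\frac m2(1+\varphi)\ge\frac{14}3>3b$, so $L\xi/3-H\ge\frac12$. For the remaining $m$, the values to three decimals are
\[
\begin{array}{c|cccc}
m&3&4&5&6\\\hline
b&1.276&1.296&1.311&1.323\\
L&2.894&3.521&4.134&4.737\\
q&0.133&0.387&0.643&0.898
\end{array}
\]
In each case $b-L/3\le\frac13$, $q\ge\frac1{10}$ and $\varphi>\frac13$. Therefore $L\xi/3-H\ge\frac13-\frac\eta3+\frac{\eta^2}{10}\ge\frac1{18}$, as claimed.

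By \eqref{eq:tangent} and \eqref{eq:F}, $|\psi|\ge1-3e$ and $F-H\ge q\eta^2$. If $e\le\frac13$, then
\[
\Delta_2\ge(1-3e)(F-H)+3e(L\xi/3-H)\ge(1-3e)q\eta^2+e/6.
\]
If $e\ge\frac13$, then $\Delta_2\ge L\xi/3-H\ge\frac1{18}$. Both assertions about $\Delta_2$ follow.

\emph{Step 4: $\Delta_2$ for $m=2$.} Now $L=\frac94$, $A=\frac9{44}$ and $H=\frac12+\frac54\eta-\frac12\eta^2+3P$. We have
\begin{equation}\label{eq:two}
|\psi|+\tfrac{19}6e\ge1,\qquad |\psi|+\tfrac94e\ge0.909>\tfrac23+\tfrac9{38}.
\end{equation}
The first inequality is \eqref{eq:tangent}. The second is clear for $e\ge\frac12$. For $e\le\frac12$, the identity
\[
2\sqrt\gamma\,(2\gamma+1)-(7\gamma-1)=(\sqrt\gamma-1)^2(4\sqrt\gamma+1)
\]
gives $\psi\ge(1-2e)(1-\frac76e)$. Hence $\psi+\frac94e\ge1-\frac{11}{12}e+\frac73e^2\ge1-\frac{121}{1344}>0.909$.

Let $\xi\le\xi_0$, so that $H=\frac12+\frac54\eta+\frac5{44}\eta^2$. If $\xi\le\frac12$, then $\Delta_2\ge-H>0$. Otherwise $0\le F\le\xi$. Since $x+\frac34\ge\frac38(x+1)^2$ for $0\le x\le\sqrt{\xi_0}$, identity \eqref{eq:F} gives $F\ge\frac12+\frac54\eta+\frac38\eta^2$. There are two cases.
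\begin{itemize}
\item If $F\le\frac{27}{38}\xi$, the first inequality in \eqref{eq:two} gives
\[
\Delta_2\ge F-H+\big(\tfrac94\xi-\tfrac{19}6F\big)e .
\]
The right side is at least $\eta^2/4$, and it equals $\frac23e$ when $\xi=1$.
\item If $\frac{27}{38}\xi\le F\le\xi$, then $F|\psi|+\frac94\xi e\ge\frac23F+\frac9{38}\xi$. Indeed, this inequality is affine in $F$ and holds at both endpoints by \eqref{eq:two}. Thus
\[
\Delta_2\ge\tfrac4{57}-\tfrac{41}{228}\eta+\tfrac3{22}\eta^2>0,
\]
because the discriminant is negative.
\end{itemize}
So on the compact set $[0,1]\times[0,\xi_0]$ the continuous function $\Delta_2$ is positive except at $(1,1)$, where it is zero.

Finally, let $\xi>\xi_0$. Then $F=\xi$ and
\[
\frac H\xi=\frac{31}{12}-\frac5{4\xi}-\frac\xi2-\frac3{\xi(9\xi+4)}.
\]
The right side is concave. At $\xi_0$ its derivative is below $-0.06$ and its value is below $0.904$. By \eqref{eq:two}, $\Delta_2\ge0.005\,\xi$.
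\end{proof}

\begin{thm}[Loss of strength in one round]\label{thm:step}
For every $n$ and every $Y\in\mathcal S_{n,m}$, the following statements hold:
\begin{enumerate}
\item[i)] $R(Y)\le\delta_m$;
\item[ii)] $R(Y)\le(\lambda(m)+\sqrt m)/2$;
\item[iii)] $R(Y)\le\delta_{m,n}$, provided that $m\le(n+\sqrt n)/2$;
\item[iv)] $\|y_i\|/\|y_i^+\|\le(1+\sqrt n)/2$ for each agent $i$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:frame}, it suffices to bound $J=\E J_i$ for i)--iii) and $J_i$ for iv). Replacing each agent by $m$ copies changes no $y_i^+$, so in i) and ii) we may assume $n\ge m$.

For i), write $v_j=\sqrt{m/n}\,\xi_ju_j$ with $\xi_j>0$ and $\|u_j\|=1$. Put
\[
c_{ij}=|\ip{x_i}{u_j}|,\qquad \gamma_i=c_{ii}=\ip{x_i}{u_i},\qquad s_i=\gamma_i\xi_i .
\]
Then $J=m\,\E s_ic_{ij}\xi_j$. From $V^\top V=I$ we get $\E\xi_j^2u_ju_j^\top=I/m$. Hence $\E\xi_j^2=1$, $\E s_i\le1$, and $\frac1n\sum_jc_{ij}^2\xi_j^2=1/m$ for every $i$. Let $a=\varphi^2+1/m$. Expanding a square yields
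\begin{align}
\frac{2\varphi}mJ&=a\,\E s_i-\E s_i(c_{ij}\xi_j-\varphi)^2\notag\\
&\le a\,\E s_i+\E P(\xi_j)-\E M_{ij}^2-\E s_i\Delta_1(c_{ij},\xi_j).\label{eq:expand}
\end{align}
Here $M_{ij}=\pm\sqrt{s_i}\,k(c_{ij})g(\xi_j)$, with one sign for each row, chosen so that $M_{ii}\ge0$.

We now apply the trace--rank argument of~\cite{bc,dl} to the non-symmetric matrix $M$. Since
\[
c_{ij}^2-\varphi^2=\tr\big[(x_ix_i^\top-\varphi^2I)\,u_ju_j^\top\big]
\]
and symmetric $m\times m$ matrices form a space of dimension $N$, the rank of $M$ is at most $N$. If $\Pi$ is the orthogonal projection onto its range, then $\tr M=\tr(\Pi M)\le\sqrt N\|M\|$. Consequently,
\[
\E M_{ij}^2\ge\frac{(\E M_{ii})^2}N\ge\frac{2(1-\varphi)\E M_{ii}-(1-\varphi)^2}N.
\]
The definition of $\Delta_2$ and $\E\xi_i^2=1$ give
\[
\E M_{ii}=1-\varphi+L(\E s_i-1)+\frac{N\,\E P(\xi_i)}{2(1-\varphi)}+\E\Delta_2(\gamma_i,\xi_i).
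\]
Substitute these two relations into \eqref{eq:expand}. Since $aN=m+\varphi^2=2(1-\varphi)L$, the terms with $\E s_i$ cancel, and so do those with $\E P$. The remaining constant is
\[
a-\frac{(1-\varphi)^2}N=\frac{m-1+2\varphi}N=\frac{2\varphi}m\delta_m .
\]
We obtain
\begin{equation}\label{eq:deficit}
\frac{2\varphi}m(\delta_m-J)\ge\E s_i\Delta_1(c_{ij},\xi_j)+\frac{2(1-\varphi)}N\E\Delta_2(\gamma_i,\xi_i).
\end{equation}
The right side is non-negative by Lemma~\ref{lem:scalar}, which proves i).

For ii), let $\sigma=\sgn(G)$ and $z_i=\sum_j\sigma_{ij}v_j$. The matrix $2x_ix_i^\top-I$ is orthogonal, so
\[
2J_i=2\ip{x_i}{v_i}\ip{x_i}{z_i}\le\ip{v_i}{z_i}+\|v_i\|\|z_i\|.
\]
Formula \eqref{eq:lambda} with constant $\tau$ gives $\E\ip{v_i}{z_i}\le\lambda(m)$. Also $\sum_i\|v_i\|\|z_i\|\le\|V\|\|\sigma V\|\le n\sqrt m$. This proves ii).

For iii) and iv), let $p_i=f_i(i)^2$. As in~\cite{kll,fs}, we apply the Cauchy--Schwarz inequality to the off-diagonal entries:
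\[
J_i\le h(p_i),\qquad h(p)=p+\sqrt{(n-1)p(1-p)}.
\]
For $n\ge2$ the function $h$ is strictly concave. It increases strictly up to $p=(1+n^{-1/2})/2$, where it equals $(1+\sqrt n)/2$. This gives iv), the case $n=1$ being trivial. In iii) we have $n\ge m$ and $p_i\le\|v_i\|^2$, so $\E p_i\le m/n$ and
\begin{equation}\label{eq:chain}
J\le\E h(p_i)\le h(\E p_i)\le h(m/n)=\delta_{m,n}.
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}\label{rem:GM}
Let $\Gamma(Y)=\prod_i\|y_i\|^{1/n}$ be the geometric mean of the strengths. The arithmetic--geometric mean inequality gives $\Gamma(Y)/\Gamma(Y^+)\le R(Y)$. Hence every trajectory satisfies
\[
\|Y(t)\|\ge\Gamma(Y(t))\ge\delta_m^{-t}\,\Gamma(Y_0)\qquad\text{for all }t\ge0.
\]
In the same way, $\Lambda(m,n)\le\sup_{Y\in\mathcal S_{n,m}}R(Y)$.
\end{remark}

\begin{remark}
If $Y^\top Y=I$, then $R(Y)=\frac1n\sum_{i,j}|G_{ij}|$. The supremum of this quantity over all such $Y$ and all $n$ is $\lambda(m)$ \cite[Thm.~2.2]{dl}. So Theorem~\ref{thm:step}~i) contains the inequality $\lambda(m)\le\delta_m$, and with it Gr\"unbaum's bound.
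\end{remark}

\subsection{Self-Similar Decay}

By \eqref{eq:model} and homogeneity,
\begin{equation}\label{eq:self}
Y_0^\top Y_0=\alpha I\ \text{ and }\ d_1=\dots=d_n=\theta\alpha
\quad\Longrightarrow\quad Y(t)=\theta^{-t}Y_0 .
\end{equation}
The influence matrix of such a trajectory is constant. For example, the vectors of an $\mathrm{ETF}(m,n)$ satisfy \eqref{eq:self} with $\theta=\delta_{m,n}$.

Basso~\cite{basso21} expressed $\lambda(m)$ through the smallest absolute row sums of orthogonal projections. For \eqref{eq:self} we need the row sums to be exactly equal. The following proof replicates vectors according to rational weights, as in~\cite{dl}. It then removes the rounding error by spreading three groups of agents in directions that do not affect any row sum.

\begin{prop}[Self-similar trajectories]\label{prop:self}
For every $\varepsilon>0$ there are $n$, $Y_0\in\mathcal S_{n,m}$ and $\theta>\lambda(m)-\varepsilon$ such that $Y(t)=\theta^{-t}Y_0$ for all $t$.
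\end{prop}

\begin{proof}
Assume $\varepsilon<\frac13$. By \eqref{eq:lambda} there is $V\in\R^{r\times m}$ with $V^\top V=I$ and
\[
\theta_0:=\rho(|VV^\top|)>\lambda(m)-\varepsilon>1 .
\]
Then $r>m$, so the manifold of such matrices is connected. Each entry of $VV^\top$ is an analytic function on it that is not identically zero. After a small perturbation we may therefore assume that $\sigma=\sgn(VV^\top)$ has no zero entry. If all triads of $\sigma$ were balanced, a diagonal sign matrix would conjugate $|VV^\top|$ to $VV^\top$, giving $\theta_0=1$. So we may assume $\sigma_{12}\sigma_{23}\sigma_{31}=-1$.

\emph{Step 1: an invertible operator.} Consider the open set of systems $w=(w_1,\dots,w_r)$ in $\R^m$ with $\sgn\ip{w_i}{w_j}=\sigma_{ij}$. On it define
\[
z_i=\sum_j\sigma_{ij}w_j,\qquad \mu_i=\ip{w_i}{z_i}=\sum_j|\ip{w_i}{w_j}|>0,\qquad T(w)=\sum_i\frac{w_iw_i^\top}{\mu_i}.
\]
No two of $z_1,z_2,z_3$ are parallel. To see this, suppose that $z_j=\alpha z_i$ with $|\alpha|\ge1$ and $\{i,j,l\}=\{1,2,3\}$. Then
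\[
\mu_i\le|\ip{w_i}{z_j}|=\Big|\sum_p\sigma_{jp}\sigma_{ip}|\ip{w_i}{w_p}|\Big|\le\mu_i,
\]
so $\sigma_{jp}\sigma_{ip}$ does not depend on $p$. Taking $p=i$ and $p=l$ gives $\sigma_{ij}=\sigma_{jl}\sigma_{il}$, a contradiction.

Let $Q_i$ be the orthogonal projection onto $z_i^\perp$. On symmetric $m\times m$ matrices define $\mathcal L_w(C)=\sum_{i=1}^3Q_iCQ_i$. If $\mathcal L_w(C)=0$, then $\sum_i\|Q_iCQ_i\|^2=\tr(C\mathcal L_w(C))=0$. The quadratic form of $C$ then vanishes on three distinct hyperplanes, so $C=0$. Thus $\mathcal L_w$ is invertible, and
\[
C(w,\theta)=\mathcal L_w^{-1}\big(\theta^{-1}I-T(w)\big)
\]
depends continuously on $w$ and $\theta>0$.

\emph{Step 2: rational data.} For a small symmetric matrix $Z$, let $\tilde V=V(I-Z)^{1/2}$, with rows $\tilde v_i$. Let $\theta_Z$ and $\tau$ be the Perron root and the positive unit Perron vector of $|\tilde V\tilde V^\top|$. Put $w_i^Z=\tau_i\tilde v_i$. These objects are continuous in $Z$. For $w^Z$ we have $\mu_i=\theta_Z\tau_i^2$, and therefore $T(w^Z)=(I-Z)/\theta_Z$. Taking $Z=\beta\mathcal L_{w^0}(I)$ gives
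\[
C(w^Z,\theta_Z)=\frac\beta{\theta_Z}\mathcal L_{w^Z}^{-1}\mathcal L_{w^0}(I)=\frac\beta{\theta_0}\big(I+o(1)\big)\qquad(\beta\downarrow0).
\]
Positive definiteness is an open condition. Hence there are pairs $(w,\theta)$ arbitrarily close to $(w^0,\theta_0)$ such that $w$ has rational coordinates and $C=C(w,\theta)$ is positive definite and arbitrarily small. The numbers $\mu_i$ are then rational.

\emph{Step 3: the agents.} For $i\le3$, let $a_{i1},\dots,a_{im}$ be the columns of $\sqrt{m/\mu_i}\,Q_iC^{1/2}$. For $i>3$, let them be zero. Choose $K>0$ such that all numbers $K\mu_i/(2m)$ are integers. Group $i$ consists of $K\mu_i/(2m)$ agents with opinion $w_i/\mu_i\pm a_{il}$ for each $l$ and each sign.

If $(w,\theta)$ is close enough to $(w^0,\theta_0)$, then $\theta>\lambda(m)-\varepsilon$, and all inner products between groups $i$ and $j$ have sign $\sigma_{ij}$. In particular no opinion vector is zero. The opinions in group $j$ sum to $Kw_j$. Since $a_{il}\perp z_i$, every agent in group $i$ has absolute row sum
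\[
\ip{w_i/\mu_i\pm a_{il}}{Kz_i}=K .
\]
Moreover, $Y_0^\top Y_0=K\big(T(w)+\mathcal L_w(C)\big)=K\theta^{-1}I$. Now apply \eqref{eq:self}.
\end{proof}

\begin{prop}[Convergent influence matrices]\label{prop:conv}
If $Y_0\in\mathcal S_{n,m}$ and $W(t)$ converges, then $\theta(Y_0)\le\lambda(m)$.
\end{prop}

\begin{proof}
Each influence matrix $W=D^{-1}G$ is similar to $B=D^{-1/2}GD^{-1/2}$, which is positive semidefinite of rank at most $m$. By the spectral theorem, $B/\rho(W)$ is a convex combination of orthogonal projections of rank at most $m$. With $\tau_i=(d_i/\sum_jd_j)^{1/2}$, formula \eqref{eq:lambda} gives
\[
1=\tau^\top|B|\tau\le\rho(W)\lambda(m).
\]
So the limit $W_\infty$ has spectral radius $\rho_\infty\ge1/\lambda(m)$.

Split $\R^n=E_1\oplus E_2$ into the spectral subspaces of $W_\infty$ for the eigenvalues of modulus $\rho_\infty$ and for the remaining ones. Fix $\alpha<\rho_\infty$ sufficiently close to $\rho_\infty$. There are $\varepsilon>0$ and norms $|\cdot|$ on $E_1,E_2$ such that
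\[
|W_\infty x_1|\ge(\alpha+\varepsilon)|x_1|,\qquad |W_\infty x_2|\le(\alpha-\varepsilon)|x_2|\qquad(x_1\in E_1,\ x_2\in E_2).
\]
Give $\R^n$ the maximum of these two norms. Choose $t_0$ so that $W(t)-W_\infty$ has operator norm at most $\varepsilon$ for $t>t_0$. Each such $W(t)$ preserves the cone $|x_2|\le|x_1|$ and multiplies $|x_1|$ on it by at least $\alpha$. Hence $W(t)\cdots W(t_0+1)$ has operator norm at least $\alpha^{t-t_0}$.

By \eqref{eq:model}, $W(t_0+1)=W(t_0+1)Y(t_0)Y(t_0)^\dagger$, where $\dagger$ denotes the pseudoinverse. Therefore
\[
W(t)\cdots W(t_0+1)=Y(t)Y(t_0)^\dagger .
\]
It follows that $\theta(Y_0)\le1/\alpha$. Let $\alpha\uparrow\rho_\infty$.
\end{proof}

\subsection{The Fastest Decay}

\begin{thm}[Worst-case decay factor]\label{thm:main}
For $m\ge2$, the following statements hold:
\begin{enumerate}
\item[a)] $\lambda(m)\le\Lambda(m)\le\min\{\delta_m,\ (\lambda(m)+\sqrt m)/2\}$.
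\item[b)] The supremum of $\theta(Y_0)$, over all $n$ and all $Y_0\in\mathcal S_{n,m}$ for which $W(t)$ converges, equals $\lambda(m)$.
\item[c)] $\Lambda(m)=\delta_m$ if and only if an $\mathrm{ETF}(m,m(m+1)/2)$ exists, and then the supremum is attained. In particular,
\[
\Lambda(2)=\frac43,\qquad\Lambda(3)=\frac{1+\sqrt5}2,\qquad\Lambda(7)=\frac52,\qquad\Lambda(23)=\frac{14}3.
\]
\item[d)] If $m\le(n+\sqrt n)/2$, then $\Lambda(m,n)\le\delta_{m,n}$, with equality if and only if an $\mathrm{ETF}(m,n)$ exists.
\item[e)] $\Lambda(m)/\sqrt m\to1$ as $m\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds in a) and d) follow from Theorem~\ref{thm:step} and Remark~\ref{rem:GM}. Propositions~\ref{prop:self} and~\ref{prop:conv} give b) and the lower bound in a). The ``if'' parts of c) and d) follow from \eqref{eq:self}.

Next suppose that $\Lambda(m)=\delta_m$. By Remark~\ref{rem:GM} there is a sequence of opinion matrices, of varying sizes $n\ge m$, with $R\to\delta_m$ and hence $J\to\delta_m$. Both terms on the right of \eqref{eq:deficit} tend to zero. By the last assertion of Lemma~\ref{lem:scalar}, $(\gamma_i,\xi_i)\to(1,1)$ in probability for a uniformly chosen agent $i$. Thus $\|x_i-u_i\|\to0$ in probability. Since $\E\xi_i^2=1$, we also have $\E|\xi_i^2-1|=2\E\max\{1-\xi_i^2,0\}\to0$.

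Pass to a subsequence along which the empirical distribution of the $u_i$ converges weakly to a probability measure $\nu$ on the sphere. Then $\int uu^\top d\nu=I/m$. Since $\Delta_1$ is non-negative, and continuous near $\xi=1$,
\[
\iint\Delta_1(|\ip u{u'}|,1)\,d\nu(u)\,d\nu(u')=0,\qquad\text{where}\quad
\Delta_1(c,1)=(c-\varphi)^2\Big(1-\frac{(c+\varphi)^2}{(1+\varphi)^2}\Big).
\]
So $|\ip u{u'}|\in\{\varphi,1\}$ for all $u,u'$ in the support of $\nu$. For $u$ in the support, the mass $\omega=\nu(\{\pm u\})$ satisfies
\[
\omega+(1-\omega)\varphi^2=\int\ip u{u'}^2d\nu(u')=\frac1m,
\]
that is, $\omega=1/N$. The support therefore lies on exactly $N$ equiangular lines of equal mass. They give an $\mathrm{ETF}(m,N)$, and c) is proved.

Suppose that equality holds in d). For fixed $n$, the data $(V,x_1,\dots,x_n)$ with $\ip{x_i}{v_i}\ge0$ range over a compact set. On this set $J$ is continuous and \eqref{eq:chain} holds. So some such data give equality throughout \eqref{eq:chain}. This forces $p_i=\|v_i\|^2=m/n$, hence $x_i=v_i/\|v_i\|$. It also forces $\ip{x_i}{v_j}^2=(1-m/n)/(n-1)$ for $j\ne i$. The $x_i$ thus form an $\mathrm{ETF}(m,n)$.

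For e), the upper bound is $\delta_m\le\sqrt m$. For the lower bound we use the mutually unbiased bases of Wocjan and Beth~\cite{wb}. Fix $\ell\ge2$ and let $s=2^i12^j$ with $i\ge0$ and $j\ge\ell$. Kronecker products give a Hadamard matrix of order $s$. The ring $\mathcal R=\mathbb F_{2^{i+2j}}\times\mathbb F_{3^j}$ has $s$ elements, and we can choose $\ell$ of them with invertible pairwise differences. For each chosen element $\alpha$, the lines $\{(x,\alpha x+c):x\in\mathcal R\}$, $c\in\mathcal R$, partition $\mathcal R^2$. Placing the $s$ normalized Hadamard rows on each line gives an orthonormal basis of $\R^{s^2}$. Lines of different chosen slopes meet exactly once, so vectors from different bases have inner product $\pm1/s$.

The union of the $\ell$ bases satisfies \eqref{eq:self} with $Y_0^\top Y_0=\ell I$ and $d_i=1+(\ell-1)s$. Hence $\Lambda(s^2)\ge(1-1/\ell)s$. Appending zero columns shows that $\Lambda$ is non-decreasing. Since $\log12/\log2$ is irrational, the ratio of consecutive admissible values of $s$ tends to $1$. Therefore $\liminf_m\Lambda(m)/\sqrt m\ge1-1/\ell$ for every $\ell$.
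\end{proof}

\begin{remark}
Once $m$ is fixed, no increase in the size of the group can raise the decay factor above $\sqrt m$. This contrasts with the factor $\sqrt n$ on a freely chosen network. For $m=2,3,7,23$ the worst case is already reached by $3$, $6$, $28$ and $276$ agents, respectively. In these groups every two agents like or dislike each other with the same influence weight.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Extremal Groups}

On two issues, three unit vectors at $120^\circ$ have $Y^\top Y=\frac32I$ and $d_i=2$, so they attain the factor $4/3$. On three issues, unit vectors along the six diagonals of an icosahedron have $Y^\top Y=2I$ and $d_i=1+\sqrt5$, so they attain the golden ratio.

The bounds are close in other small dimensions as well. The estimate $\lambda(5)\ge5(11+6\sqrt5)/59$ of~\cite{dffl} and Theorem~\ref{thm:main}~a) give $2.069<\Lambda(5)<2.098$.

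If the number of issues is unrestricted, Theorem~\ref{thm:step}~iv) bounds the decay factor by $(1+\sqrt n)/2$. This is attained for $n=4^j$. Indeed, $H=(2I-\mathbf 1_4\mathbf 1_4^\top)^{\otimes j}$ is a symmetric Hadamard matrix with unit diagonal. Hence $Y_0=(I+H/\sqrt n)/2$ is an orthogonal projection whose absolute row sums all equal $(1+\sqrt n)/2$.

For one agent and one round, the same bound is attained for every $n$. Let only the first issue be active, and let the opinions on it be $(1,\epsilon,\dots,\epsilon)$ with $\epsilon=1/(1+\sqrt n)$. After one round all agents hold the opinion $2/(1+\sqrt n)$. So the average in Theorem~\ref{thm:step}~i) cannot be replaced by a maximum.

\subsection{Relation to the Non-Vanishing Appraisal Condition}

The trajectories above are special. However, the update map is continuous on $\mathcal S_{n,m}$, so an open set of initial conditions follows each of them closely for any prescribed finite time.

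For instance, the Monte Carlo test in~\cite{source} takes $n=9$ and $m=4$, and checks that all appraisals have modulus at least $10^{-3}$ for $100\le t\le1000$. Take three copies of the $120^\circ$ configuration, scale them by $\frac12$, and append two zero columns. Since $\frac12(3/4)^{25}<10^{-3}$, all nearby initial conditions satisfy $|Y(25)|_{\max}<10^{-3}$, and thus $|X(t)|_{\max}<10^{-3}$ for all $t>25$. The test therefore fails with positive probability. This is consistent with the confidence bound reported in~\cite{source}. It does not decide whether the vanishing trajectories form a null set.

\section{Conclusion}

In the interplay model, the number of issues limits how quickly conflict can erase opinions, whatever the size of the group. The fastest decay factor is asymptotic to $\sqrt m$. It equals the maximal projection constant for $m=2,3,7,23$, and for every $m\ge2$ if only trajectories with convergent influence matrices are considered. It remains open whether, for some other $m$, an influence network that never settles can produce a factor above $\lambda(m)$.

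\end{document}
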